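# Splitting a Parabola: The Effect of the ReLU-ReHU Decomposition on Linear Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

ReHLine decomposes a convex piecewise linear-quadratic loss into ReLU and ReHU units and runs coordinate descent with one dual variable per unit. The decomposition can create a knot that the loss does not have: the squared loss is cut into two half-parabolas. We ask whether this changes the linear convergence rate. For ridge regression it does not, up to the order of the samples, if every optimal residual is nonzero. With a single zero residual, the question is *undecidable*. Moreover, no algorithm approximates the worst-case asymptotic rate of ReHLine within any constant factor. This inapproximability also holds for Huber regression and for the standard, smoothed and squared SVMs. Because the rate is a supremum over all starting points, the proof needs a simulation that corrects itself from arbitrary initial data. We construct one with a single ReLU. As a by-product, global stability is undecidable for continuous maps with two linear pieces, where the best previous lower bound we know for two pieces is NP-hardness.

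## 1 Introduction

Many estimators in statistical learning minimize a regularized empirical risk

$$
\min_{\beta\in\mathbb R^d}\ C\sum_{i=1}^n \ell(y_i-x_i^\top\beta)+\tfrac12\|\beta\|_2^2 \tag{1}
$$

with a convex piecewise linear-quadratic loss $\ell\ge0$. Dai and Qiu [5] showed that each such loss is a finite sum of affinely transformed copies of $\mathrm{ReLU}(z)=\max(z,0)$ and $\mathrm{ReHU}_\tau(z)=\max_{0\le a\le\tau}(az-a^2/2)$. Their solver, ReHLine, cyclically updates one dual variable per unit and converges linearly.

The decomposition preserves the objective, but it changes the algorithm. For ridge regression it reads

$$
z^2/2=\mathrm{ReHU}_\infty(z)+\mathrm{ReHU}_\infty(-z), \tag{2}
$$

and the Huber loss is split in the same way. Dual coordinate descent for the left side of (2) is the linear Gauss–Seidel iteration. For the right side it is nonlinear. In this paper we ask: *on which datasets does the decomposition change the convergence rate, and by how much?*

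**Outline.** We show that no algorithm can answer this question. The proof has three ingredients. First, it is undecidable whether all orbits of a bias-free recurrent ReLU network vanish. Second, one ReLU with memory simulates such a network, and falls into step with it from every initial condition. Finally, the samples with nonzero residuals can supply the memory, while the artificial knot of one further sample supplies the ReLU. Table 1 compares the outcome with earlier results, which are discussed in Section 4.

Table 1: Results on asymptotic rates and global stability.

| SOURCE | SYSTEM | RESULT |
|---|---|---|
| [5, 9] | ReHLine, cyclic coordinate descent | linear convergence |
| [8] | nondegenerate coordinate descent | rate given by a spectral radius |
| [6] | box-constrained quadratics | computable upper bounds on the rate |
| [2] | two linear pieces | stability is NP-hard |
| [1] | many saturated neurons | stability is undecidable |
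| Theorem 1 | ReHLine, one marginal sample | the rate is not approximable |
| Theorem 2 | one ReLU | stability is undecidable |

**Contribution.**

1. It is undecidable whether the splitting (2) changes the rate on a given ridge regression dataset.
2. For five standard losses, the rate of ReHLine cannot be approximated within any constant factor.
3. One degenerate sample suffices. For strongly convex duals this is the smallest possible number.
4. Global stability of $\xi_t=\mathrm{ReLU}(a_1\xi_{t-1}+\dots+a_k\xi_{t-k})$ is undecidable.

## 2 The rate of a decomposition

For the losses in Table 2, after a positive rescaling of the variables, the dual problem of [5] is to minimize

$$
\mathcal L(\alpha)=\tfrac12\|X^\top(\alpha^+-\alpha^-)\|^2+\tfrac\nu2\big(\|\alpha^+\|^2+\|\alpha^-\|^2\big)-y^\top(\alpha^+-\alpha^-) \tag{3}
$$

over $\alpha^\pm\in[0,U]^n$. For the three SVMs, $\alpha^-$ is absent, the labels are absorbed into $X$, and $y=\mathbf 1$.

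Table 2: Losses and their dual parameters. The constants $C,\tau>0$ are fixed rationals.

| PROBLEM | LOSS $\ell(z)$ | $\nu$ | $U$ |
|---|---|---|---|
| Ridge | $\mathrm{ReHU}_\infty(z)+\mathrm{ReHU}_\infty(-z)$ | $1/C$ | $\infty$ |
| Huber | $\mathrm{ReHU}_\tau(z)+\mathrm{ReHU}_\tau(-z)$ | $1/C$ | $C\tau$ |
| SVM | $\mathrm{ReLU}(z)$ | $0$ | $C$ |
| sSVM | $\mathrm{ReHU}_1(z)$ | $1/C$ | $C$ |
| SVM² | $2\,\mathrm{ReHU}_\infty(z)$ | $1/(2C)$ | $\infty$ |

An *epoch* of ReHLine [5, Algorithm 1] minimizes (3) exactly in each coordinate once. It may visit all of $\alpha^+$ and then all of $\alpha^-$, or visit $\alpha_1^+,\alpha_1^-,\alpha_2^+,\dots$. Our results hold for both orders.

For Ridge and Huber, the *unsplit method* is cyclic coordinate descent on $\frac12a^\top(XX^\top+\nu I)a-y^\top a$ over $[-U,U]^n$.

**Definition 1** (Rate). *The rate of ReHLine on a dataset is*

$$
\eta=\sup_{\alpha^{(0)}}\ \limsup_{q\to\infty}\big(\mathcal L(\alpha^{(q)})-\min\mathcal L\big)^{1/q},
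$$

*where $q$ counts epochs and $\alpha^{(0)}$ ranges over feasible points. The rate $\eta_0$ of the unsplit method is defined in the same way.*

Suppose that $\mathcal L$ is strongly convex, with minimizer $\alpha^*$. A variable is *free* if it lies strictly between its bounds at $\alpha^*$. It is *frozen* if its partial derivative there is nonzero, and *marginal* otherwise. The screening theorem [5, Theorem 4] concerns the frozen variables. A sample is marginal if one of its variables is. For Ridge, this means that its optimal residual is zero.

The case without marginal samples is standard; compare [8].

**Proposition 1.** *If $\mathcal L$ is strongly convex and no sample is marginal, then $\eta$ is the squared spectral radius of the Gauss–Seidel matrix of the free variables. For Ridge, $\eta=\eta_0$ when the unsplit method visits the samples in the order of their free variables.*

For rational data, $\eta$ is then a computable algebraic number. Our main result shows what one marginal sample can do.

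**Theorem 1.** *Fix a loss from Table 2 and a rational $0<\rho\le1/10$. There is a computable sequence of rational datasets, each with strongly convex dual and exactly one marginal sample, such that each satisfies*

$$
\text{either}\quad \eta\le25\rho^4\quad\text{or}\quad\eta\ge\rho^2,
$$

*and no algorithm decides which. For Ridge and Huber, every dataset in the sequence has $\eta_0\le25\rho^4$, and $\eta=\eta_0$ in the first alternative.*

**Corollary 1.** *For Ridge and Huber, it is undecidable whether $\eta=\eta_0$. For each loss in Table 2, none of the following can be computed from rational data:*

1. *$\eta$ with additive error at most $1/300$;*
2. *a number in $[\eta,\gamma\eta]$, for any fixed $\gamma\ge1$;*
3. *a number in $[e,\gamma e]$, for any fixed $1\le\gamma<2$, where $e=1/\log_{10}(1/\eta)$ is the asymptotic number of epochs per digit.*

## 3 The construction

This section states the three ingredients and explains how ReHLine combines them. All proofs are in Appendix A.

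### 3.1 Recurrent ReLU networks

A matrix $W$ defines the network $h(l)=\mathrm{ReLU}(Wh(l-1))$ on $\mathbb R_+^m$. We say that $W$ *dies* if all orbits reach $0$ within a common number of steps. It *persists* if some orbit does not tend to $0$. We call $W$ *admissible* if $W^\top$ dies and $W_{uv}W_{vu}=0$ for all $u,v$, including $u=v$.

**Proposition 2.** *There is a computable sequence of admissible rational matrices, each of which either dies or persists, such that no algorithm decides which.*

### 3.2 One ReLU with memory

Fix an admissible $W\in\mathbb Q^{m\times m}$ and a spacing $g\in\{4,8,12,\dots\}$. Neuron $u$ receives the time slot $s_u=g4^u$ in a period of length $p=8s_m$. Let $S=\{s_1,\dots,s_m\}$ and $D=S-S$, both as subsets of $\mathbb Z/p$. Define

$$
k=12p,\qquad \lambda_{uv}=p+s_u-s_v,\qquad J=\{j: g/2\le j\le k,\ j\bmod p\notin D\}.
$$

For a nonnegative sequence $(\xi_t)$, the network input and the inhibition at time $t$ are

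$$
E_t=\sum_{u,v}W_{uv}\,\xi_{t-\lambda_{uv}},\qquad I_t=\sum_{j\in J}\xi_{t-j}.
$$

Put $K=1+\sum_{u,v}|W_{uv}|$ and $\Lambda=K^7$, and define coefficients $a_j$ by

$$
\sum_{j=g/2}^k a_j\xi_{t-j}=E_t-(\Lambda+K)I_t. \tag{4}
$$

Then $|a_j|\le\Lambda+K$, independently of $g$.

To accommodate ReHLine, we allow two extra short lags and an incomplete output. Fix $\varepsilon_1,\varepsilon_2$ with $|\varepsilon_1|+|\varepsilon_2|\le1$, and consider

$$
\begin{gathered}
\hat\xi_t=\mathrm{ReLU}\Big(\sum_j a_j\xi_{t-j}+\varepsilon_1\xi_{t-1}+\varepsilon_2\xi_{t-2}\Big),\\
0\le\xi_t\le\hat\xi_t,\qquad \xi_t=\hat\xi_t\ \text{ whenever }\ \hat\xi_{t+1}=0.
\end{gathered} \tag{5}
$$

**Proposition 3** (Self-synchronization).

*(a) If $W$ dies, there is $T$ such that every solution of (5) on $t\ge1$, with any nonnegative initial history, has $\xi_t=\hat\xi_t=0$ for $t\ge T$.*

*(b) Let $(h(l))_{l\ge0}$ be an orbit of $W$. Set $\xi_{lp+s_u}=h_u(l)$, and $\xi_t=0$ at all other $t\in\mathbb Z$. Then (5) holds for $t\ge4p$ with $\hat\xi=\xi$.*

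**Theorem 2.** *Given rational $a_1,\dots,a_k$, it is undecidable whether the recurrence $\xi_t=\mathrm{ReLU}(\sum_ja_j\xi_{t-j})$ is globally asymptotically stable. This holds even under the promise that either all solutions vanish within a common number of steps, or some solution does not tend to zero.*

### 3.3 A Gauss–Seidel sweep as a filter

Let $Q\succ0$ have order $n$, with $Q_{nn}=1$. Given inputs $w_0,w_1,\dots$ and $\delta_0\in\mathbb R^{n-1}$, obtain $\delta_t$ from $\delta_{t-1}$ as follows. Hold coordinate $n$ at $w_{t-1}$, and minimize the quadratic form of $Q$ successively in coordinates $1,\dots,n-1$. The output

$$
r_t=-\sum_{i<n}Q_{ni}\delta_{t,i}
$$

is the unconstrained minimizer in coordinate $n$. From now on $z$ denotes the delay operator, $(zw)_t=w_{t-1}$.

**Proposition 4** (Exact realization). *For each rational $0<\theta\le1/8$ there is a rational $c_\theta>0$ with the following property. Let $\kappa\in(0,1)$ be rational. Let $A,B$ be rational polynomials of degree at most $k$, with constant terms $1$ and*

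$$
\sum_{j\ge1}(|A_j|+|B_j|)\theta^{-j}\le(c_\theta/k)^4. \tag{6}
$$

*Then one can compute a rational $Q\succ0$ of order $n=O(k)$, with $Q_{nn}=1$ and $(Q^{-1})_{nn}=1/(1-\kappa)$, and a subspace $\mathcal E\subset\mathbb R^{n-1}$, such that:*

*(a) Modulo $\mathcal E$, we have $\delta_t=P_\perp\delta_{t-1}$ for every input, where $P_\perp$ is a fixed linear map of spectral radius at most $4\theta^2$.*

*(b) If $\delta_0\in\mathcal E$, there is a sequence $(\zeta_t)_{t\ge-k}$ satisfying, at all $t\ge1$,*

$$
B(z)\zeta=(1-z)w,\qquad r=\kappa\,(w-A(z)\zeta), \tag{7}
$$

*and $\delta_t$ is a fixed linear function of $(w_t,\zeta_t,\dots,\zeta_{t-k})$. Given $w_0$, every choice of $\zeta_{-k},\dots,\zeta_0$ arises from some $\delta_0\in\mathcal E$.*

The square in (a) is essential. We will run the simulation at a rate $\rho$ just below $\theta$, so that all unwanted modes decay faster than the simulation does.

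### 3.4 The marginal sample

In our datasets, samples $1,\dots,n-1$ implement the filter and sample $n$ is marginal.

**SVM updates.** The marginal sample performs $w_t=\mathrm{ReLU}(r_t)$.

**Split updates.** For Ridge and Huber, we scale the marginal sample so that its two variables perform

$$
v_t^+=\mathrm{ReLU}(r_t+\rho v_{t-1}^-),\qquad v_t^-=\mathrm{ReLU}(-r_t+\rho v_t^+),\qquad w_t=v_t^+-v_t^-. \tag{8}
$$

The unsplit method would set $w_t=r_t$. The discrepancy $N_t=w_t-r_t$ is therefore due entirely to the decomposition, and this discrepancy carries the simulation.

## 4 Related work

**Rates of coordinate descent.** The linear convergence of ReHLine, like that of the LIBLINEAR method [7], rests on Luo and Tseng [9]. Klopfenstein et al. [8] prove identification and a spectral local rate under nondegeneracy and restricted injectivity. Gladin and Ibodova [6] give computable instance-specific bounds on the one-sweep contraction, and hence on $\eta$. Corollary 1 shows that no computable upper bound is always within a constant factor of $\eta$.

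**Stability of piecewise linear systems.** Blondel and Tsitsiklis [2] proved that stability is NP-hard for two linear pieces separated by a hyperplane. To our knowledge, its decidability has remained open. Theorem 2 gives undecidability even for continuous maps. Blondel, Bournez, Koiran and Tsitsiklis [1] proved undecidability with many saturated neurons. Their theorem is the starting point of our reduction.

**Optimization as computation.** Recurrent networks simulate Turing machines [11], and symmetric analog networks do so with an external clock [12]. Chatziafratis, Roughgarden and Wang [3] encode polynomial-space computations in online gradient descent for SVMs. These simulations start from prepared states, whereas an upper bound on $\eta$ must control every state.

**Techniques.** Folding a network into one neuron with memory is an old idea; see [4, 13]. Representing matrices by products of orthogonal projections is also classical [10]. We add synchronization from arbitrary histories in Proposition 3. In Proposition 4 we add linearly independent rational normals, together with quadratically small unwanted modes.

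## 5 Conclusion

For ridge regression without zero residuals, the ReLU-ReHU decomposition affects the asymptotic rate only through the update order. If one residual lies on the artificial knot, the decomposition can nearly double the number of epochs per digit, and it is undecidable whether it does. Updating the two halves of (2) jointly removes this effect. For SVMs the knot belongs to the loss itself, and the rate is likewise not approximable.

**Limitation.** The results concern exact arithmetic, a fixed cyclic order and the worst starting point. The datasets are specially constructed and say nothing about typical performance. We do not treat the randomly permuted shrinking variant of [5], and we do not know whether the factor $2$ in Corollary 1 can be increased.

## References

[1] V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.*, 2001.

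[2] V. Blondel, J. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica*, 1999.

[3] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[4] M. Cosnard, M. Tchuente, G. Tindo. Sequences generated by neuronal automata with memory. *Complex Systems*, 1992.

[5] B. Dai, Y. Qiu. ReHLine: Regularized composite ReLU-ReHU loss minimization with linear computation and linear convergence. *NeurIPS*, 2023.

[6] E. Gladin, E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

[7] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. Keerthi, S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. *ICML*, 2008.

[8] Q. Klopfenstein, Q. Bertrand, A. Gramfort, J. Salmon, S. Vaiter. Model identification and local linear convergence of coordinate descent. arXiv:2010.11825, 2020.

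[9] Z.-Q. Luo, P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 1992.

[10] T. Oikhberg. Products of orthogonal projections. *Proc. Amer. Math. Soc.*, 1999.

[11] H. Siegelmann, E. Sontag. Turing computability with neural nets. *Appl. Math. Lett.*, 1991.

[12] J. Šíma, P. Orponen, T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation*, 2000.

[13] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 2021.

## A Technical proofs

**Lemma 1.** *Suppose $\mathcal L$ is strongly convex, and let $H$ be its Hessian on the non-frozen variables. Let $\Phi$ be one coordinate sweep for $\frac12\Delta^\top H\Delta$, keeping only the sign constraints on the marginal coordinates of $\Delta=\alpha-\alpha^*$. Then $\Phi$ is Lipschitz and positively homogeneous, and*

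$$
\eta=\sup_\Delta\limsup_q\|\Phi^q\Delta\|^{2/q}.
$$

*Proof.* Each update in $\Phi$ is a linear map, possibly followed by clipping at zero. This gives the first two claims.

The feasible sublevel sets of $\mathcal L$ shrink to $\alpha^*$ and are invariant under coordinate updates. Every run enters each of them above the minimum level, since its objective values converge to the minimum [5, Theorem 3].

In a small enough sublevel set, the partial derivatives of frozen variables do not vanish, so an update puts such a variable at its optimal bound. Free variables meet no bound there, and marginal variables meet only their optimal bound. Hence every run eventually follows $\Phi$, with gap $\frac12\Delta^\top H\Delta$. Conversely, a small positive multiple of any orbit of $\Phi$ is a run. ∎

Call a subset of $\mathbb Z/p$ a *frame* if it has the form $o+S$ or $o-S$.

**Lemma 2.** *(a) Three distinct residues with pairwise differences in $D$ lie in a frame. (b) If $t$ differs by an element of $D$ from each of three distinct members of a frame, then $t$ belongs to that frame.*

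*Proof.* A sum of two, or of three, elements of $S$ determines its multiset of summands, even modulo $p$. This follows from base-four expansion and $3s_m<p$.

(a) After translation, the residues are $0$, $s_a-s_b$ and $s_a-s_b+s_c-s_d=s_e-s_f$, with $a\ne b$ and $e\ne f$. Then $\{a,c,f\}=\{b,d,e\}$ as multisets, so $f\in\{b,d\}$. If $f=b$, the residues lie in $S-s_b$. If $f=d$, then $a=e$ and they lie in $s_a-S$.

(b) Since $D=-D$, we may take the frame to be $S$. Suppose $t\notin S$, and write $t=s_{u_i}+s_{a_i}-s_{b_i}$ for three distinct $u_i$. Then $b_i\ne u_i$. For $i=2,3$, the equality $\{u_1,a_1,b_i\}=\{u_i,a_i,b_1\}$ forces $u_i=a_1$. This contradicts $u_2\ne u_3$. ∎

### Proof of Proposition 1

With no marginal variable, $\Phi$ is the Gauss–Seidel matrix of $H$, and Lemma 1 gives the formula. For Ridge, each sample has one free and one frozen variable. Thus $H$ equals $XX^\top+\nu I$ up to sign changes and reordering. ∎

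### Proof of Proposition 2

Let $\sigma_s$ clip each coordinate to $[-s,s]$. We use the following theorem of [1]: *given a rational square matrix $G$, it is undecidable whether some iterate of $f(x)=\sigma_1(Gx)$ is identically zero.* We may restrict to matrices of order $b$ with $G^b=0$. Otherwise the answer is no, because each iterate of $f$ agrees with a power of $G$ near the origin.

**Removing the bias.** Use the maximum norm, and put $\Gamma=1+\|G\|$. For $s\ge0$ define

$$
\Psi(x,s)=\big(x',\ \min(s,\Gamma^b\|x'\|)\big),\qquad x'=\sigma_s(Gx).
$$

If $\|x\|\le\Gamma^{i-b}s$ with $0\le i<b$, then $x'=Gx$, and the new state satisfies the same inequality with $i+1$. Hence a state with $\Gamma^b\|x\|\le s$ reaches $(0,0)$ within $b$ steps. Until such a state occurs, $s$ is constant and $x/s$ follows $f$. Therefore $f^T\equiv0$ implies $\Psi^{T+b}\equiv0$.

Suppose instead that no iterate of $f$ vanishes identically. An orbit of $f$ that enters $\{\Gamma^b\|x\|\le1\}$ vanishes within $b$ steps. So arbitrarily long orbit segments lie in the compact set $\{\Gamma^{-b}\le\|x\|\le1\}$. By compactness an infinite orbit does too. It gives an orbit of $\Psi$ with $s\equiv1$.

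**Forming a ring.** Encode $x$ as $x^+-x^-$ with $x^\pm\ge0$. Clipping, minima and maxima are combinations of linear maps and ReLUs. Thus $\Psi$ is computed by a composition of layers $h\mapsto\mathrm{ReLU}(W_ih)$ with rational $W_1,\dots,W_L$. Append

$$
W_{L+1}=\begin{pmatrix}I\\-\mathbf 1^\top\end{pmatrix},\qquad W_{L+2}=\begin{pmatrix}I&\mathbf 1\end{pmatrix}.
$$

Together these two layers fix every $h\ge0$. Their transposes, in reverse order, send $h\ge0$ to $\mathrm{ReLU}(h-\mathbf 1\mathbf 1^\top h)=0$.

Let $W$ be the block-cyclic matrix that joins all $L+2\ge3$ layers in a ring. Then $W_{uv}W_{vu}=0$. The contents of different layers travel independently around the ring. Hence $W^\top$ dies, and $W$ dies or persists according to the two cases above. ∎

### Proof of Proposition 3

**(a) Step 1: the short lags are dominated.** Let $t\ge g$ and $\mu_i=\max(\xi_{t-i},\xi_{t-i-1})$. For $1\le i<g/2$, (5) gives

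$$
\mu_i\le\mu_{i+1}+\sum_{u,v}|W_{uv}|\,\xi_{t-i-\lambda_{uv}}.
$$

The lags $i+\lambda_{uv}$, $g/2$ and $g/2+1$ are not multiples of $g$, so they belong to $J$. Summing over $i$ yields $\mu_1\le KI_t$. Consequently,

$$
\xi_t\le\hat\xi_t\le\mathrm{ReLU}(E_t-\Lambda I_t),\qquad \hat\xi_t=\mathrm{ReLU}(E_t)\ \text{ if }I_t=0. \tag{9}
$$

**Step 2: ancestors.** Call $t$ *live* if $E_t>\Lambda I_t$. By (9), every $t\ge g$ with $\hat\xi_t>0$ is live. The *parent* $t_1$ of a live time $t\ge g$ is a time $t-\lambda_{uv}$, with $W_{uv}\ne0$, at which $\xi$ is largest. Then

$$
\Lambda I_t<K\xi_{t_1},\qquad \xi_t\le K\xi_{t_1}. \tag{10}
$$

In particular $\xi_{t_1}>0$, so $t_1$ is live if $t_1\ge g$. Repeating gives ancestors $t_1>t_2>\cdots$, with consecutive gaps between $7p/8$ and $9p/8$.

Any three consecutive ancestors are distinct modulo $p$. Indeed, $\lambda_{uv}\equiv0$ requires $u=v$. For $u\ne v$, the congruence $\lambda_{uv}+\lambda_{u'v'}\equiv0$ requires $(u',v')=(v,u)$. Admissibility excludes both.

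**Step 3: one frame per window.** We claim that, for $T\ge8p$, the live times in $[T,T+4p]$ lie in one frame. Suppose there are any, and choose a live $t$ in the window whose parent has the largest value. Its ancestors $t_1,\dots,t_6$ exceed $p$, so $t_7$ is defined. For any live $t'$ in the window and $i\in\{5,6,7\}$, (10) gives

$$
\Lambda I_{t'}<K\xi_{t_1}\le K^i\xi_{t_i}\le\Lambda\xi_{t_i}.
$$

Hence $t'-t_i\notin J$. Since $3p/8\le t'-t_i\le12p$, its residue lies in $D$.

Similarly, $\Lambda I_{t_5}<K^2\xi_{t_7}$ puts $t_5-t_7$ in $D$. The differences $t_5-t_6$ and $t_6-t_7$ lie in $D$ by construction. By Lemma 2(a), the times $t_5,t_6,t_7$ lie in a frame. By Lemma 2(b), that frame contains every such $t'$.

**Step 4: the frame never changes.** Let $\mathcal F$ be a frame for the window $[8p,12p]$. We show by induction that it contains every live $t>12p$. The ancestors $t_1,t_2,t_3$ are live and lie in $[t-4p,t)$, so they give three distinct members of $\mathcal F$. Step 3, applied to $[t-4p,t]$, shows that $t-t_i\in D$ for $i=1,2,3$. Lemma 2(b) now gives $t\in\mathcal F$.

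**Step 5: the network.** Let $t\ge20p$. If $t\notin\mathcal F$, then $\hat\xi_t=0$. If $t\in\mathcal F$, all nonzero values in its memory occur in $\mathcal F$, so $I_t=0$. Also $t+1\notin\mathcal F$. By (5) and (9), $\xi_t=\hat\xi_t=\mathrm{ReLU}(E_t)$.

Suppose $\mathcal F=o+S$, and put $h_u(l)=\xi_{o+lp+s_u}$. For $t=o+lp+s_u$ and $u'\ne v$, uniqueness of two-term sums shows that $t-\lambda_{u'v}\in\mathcal F$ exactly when $u'=u$. Thus $E_t=(Wh(l-1))_u$.

If $\mathcal F=o-S$, put $h_u(l)=\xi_{o+lp-s_u}$. The same argument gives $E_t=(W^\top h(l-1))_u$ at $t=o+lp-s_u$. Both networks die, which proves (a).

**(b)** At a time $t=lp+s_u$ with $l\ge1$, we have $I_t=\xi_{t-1}=\xi_{t-2}=0$ and $E_t=(Wh(l-1))_u$. So (5) holds at $t$, and (10) holds if $\xi_t>0$.

Now let $t\ge4p$ lie outside $S$. If $t$ were live, its ancestors $t_1,t_2,t_3$ would be distinct members of $S$ with $\Lambda I_t<K^3\xi_{t_i}$. Then $t-t_i\in D$, and Lemma 2(b) would give $t\in S$. Hence $E_t\le\Lambda I_t$. For $i=1,2$ we also have

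$$
\xi_{t-i}\le\sum_{u,v}|W_{uv}|\,\xi_{t-i-\lambda_{uv}}\le KI_t.
$$

The argument of the ReLU in (5) is therefore nonpositive, as required. ∎

### Proof of Theorem 2

Take $W$ from Proposition 2, and use the coefficients (4) with $g=4$ and $\varepsilon_1=\varepsilon_2=0$. Any real initial history is replaced by a nonnegative one after $k$ steps. If $W$ dies, Proposition 3(a) shows that an iterate of the state map vanishes identically. Since that map is Lipschitz, it is globally asymptotically stable. If $W$ persists, Proposition 3(b) gives a solution that does not tend to zero. ∎

### Proof of Proposition 4

Put $\omega=c_\theta/k$, where $c_\theta<1$ will be chosen small. All implied constants in this proof are absolute.

**Step 1: a state matrix.** Encode $(\zeta_t,\dots,\zeta_{t-k})$ bijectively as $c\in\mathbb R^{k+1}$ by

$$
c_0=(A\zeta)_t,\qquad c_j=\omega^2\theta^j\zeta_{t-j}\quad(1\le j\le k).
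$$

Define a rational matrix $M$ by

$$
(Mc)_0=\sum_{j\ge1}(A_j-B_j)\zeta_{t+1-j},\qquad (Mc)_1=\omega^2\theta\zeta_t,\qquad (Mc)_{j+1}=\theta c_j\quad(1\le j<k).
$$

The first equation of (7) is then equivalent to

$$
c^{(t)}=Mc^{(t-1)}+(w_t-w_{t-1})e_0. \tag{11}
$$

By (6), $|\zeta_t|\le2\|c\|$, and rows $0$ and $1$ of $M$ have norm $O(\omega^2)$.

**Step 2: moving a vector with two projections.** Let $a\perp a'$ with $\|a'\|<\|a\|/2$. Adjoin a new orthogonal direction $f$ with $\|f\|^2=\|a\|^2/4-\|a'\|^2$. Project orthogonally onto the hyperplanes with normals

$$
a/2-a'-f\qquad\text{and then}\qquad a/2+f.
$$

This sends $a\mapsto a/2+a'+f\mapsto a'$, and fixes everything orthogonal to $a,a',f$. We call it the *transfer* $a\to a'$.

Let $V$ have orthonormal basis $e_j,b_j^0,b_j^1$ for $0\le j\le k$. Let $P$ be the product of the following operations.

1. For $j=k,k-1,\dots,0$, perform the transfer
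$$e_j\to\mathbf 1_{\{1\le j<k\}}\,\theta e_{j+1}+\omega^{-1}(M_{0j}b_j^0+M_{1j}b_j^1).$$
2. For $i=0,1$, let $b^i=\sum_jb_j^i$. Project out, one at a time, the vectors of a rational orthogonal basis of the complement of $b^i$ in $\operatorname{span}_j(b_j^i)$. Then perform the transfer $b^i\to\omega(k+1)e_i$.

For small $c_\theta$ all these transfers are defined. Let $\mathcal H$ be the span of $V$ and their new directions.

Start from $c\in V_0=\operatorname{span}(e_0,\dots,e_k)$. Before each transfer, the current vector is orthogonal to its target and to its new direction. After operation 1, the coefficient of the current vector along $b^i$ is $(Mc)_i/(\omega(k+1))$. It follows that $Pc=Mc$.

The normals $\varphi_1,\dots,\varphi_{n-1}$, listed in order of use, form a basis of $\mathcal H$. To see this, note that the sources and the projected-out vectors form an orthogonal basis of $V$. Let $\Theta$ send each source to its target and the other basis vectors to $0$. Then $\|\Theta\|\le\theta+O(k\omega)<1$. The two normals of a transfer sum to $(I-\Theta)a$, so the span of the normals contains $V$, and hence every new direction. Their number is $\dim\mathcal H$.

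**Step 3: the unwanted modes.** Let $P_0$ be the analogous product in which $e_j\to\theta e_{j+1}$ for $1\le j<k$ and all other targets are zero. Use the same new unit directions. Comparing the unit normals one at a time gives $\|P-P_0\|=O(k\omega)=O(c_\theta)$.

A transfer with target zero annihilates $\operatorname{span}(a,f)$. Consider the transfer $e_j\to\theta e_{j+1}$. Let $\hat f_j$ be its new unit direction, and put $\psi=\sqrt{1/4-\theta^2}$. After this transfer, the component in $\operatorname{span}(e_j,\hat f_j)$ is a multiple $\gamma_j$ of the unit vector $(-\psi e_j+\hat f_j/2)/\sqrt{1/2-\theta^2}$. If $x_j$ and $x_j'$ are the coordinates along $\hat f_j$ and $e_{j+1}$ just before the transfer, substitution gives

$$
\gamma_j=\frac{2\theta^2x_j-2\psi\theta x_j'}{\sqrt{1/2-\theta^2}}.
$$

We have $|x_j'|\le|\gamma_{j+1}|$, with $\gamma_k=0$. Therefore $|\gamma_j|\le3\theta^2|x_j|+\frac32\theta|\gamma_{j+1}|$, and

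$$
\|\gamma\|\le\frac{3\theta^2}{1-3\theta/2}\|x\|\le3.7\,\theta^2\|x\|.
$$

No other transfer changes the coordinate along $\hat f_j$, and all remaining coordinates outside $V_0$ end at zero. So the compression of $P_0$ to $V_0^\perp$ has norm at most $3.7\theta^2$. For small $c_\theta$, that of $P$ has norm at most $4\theta^2$.

**Step 4: the Gram matrix.** Multiply the inner product by $\kappa$. Set $\varphi_n=e_0+f_*$, where $f_*\perp\mathcal H$ and $\|f_*\|^2=1-\kappa$. The Gram matrix $Q$ of $\varphi_1,\dots,\varphi_n$ is rational and positive definite, with $Q_{nn}=1$ and $(Q^{-1})_{nn}=1/(1-\kappa)$.

Put $c^{(t)}=\sum_{i<n}\delta_{t,i}\varphi_i+w_te_0$. Minimizing in coordinate $i$ is orthogonal projection onto $\varphi_i^\perp$. Hence

$$
c^{(t)}=Pc^{(t-1)}+(w_t-w_{t-1})e_0,\qquad r_t=\kappa\big(w_t-c^{(t)}_0\big).
$$

Let $\mathcal E=\{\delta:\sum_{i<n}\delta_i\varphi_i\in V_0\}$. Step 3 gives (a), and (11) gives (b). ∎

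### Proof of Theorem 1

Take $W$ from Proposition 2.

**Step 1: the filter.** Set $\theta=11\rho/10$ and $\varepsilon=(10/11)^{g/4}$. With the coefficients (4), define

$$
\begin{array}{llll}
\text{SVMs:}&F=\varepsilon\rho z+\sum_ja_j(\rho z)^j,&B=1,&\kappa=F(1);\\[2pt]
\text{Ridge, Huber:}&F=\varepsilon\rho z-\sum_ja_j(\rho z)^{j-1},&B=1+F,&\kappa=\dfrac{F(1)}{1+F(1)}.
\end{array}
$$

In both cases define $A$ by $(1-z)A=1-F/F(1)$, so that $A_j=\sum_{i>j}F_i/F(1)$.

Let $g\to\infty$ with $W$ fixed. The $a_j$ are bounded and vanish for $j<g/2$, so $\sum_{i\ge2}|F_i|\theta^{-i}=O(\varepsilon^2)$. Thus $F(1)\sim\varepsilon\rho$, and the left side of (6) is $O(k\varepsilon)$. Since $k$ is linear in $g$, we can find $g$ for which (6) holds, $0<\kappa<\rho$ and $\varepsilon\le1/2$. Let $Q$ be given by Proposition 4. Its map $P_\perp$ has spectral radius $\varrho\le4\theta^2\le5\rho^2$.

**Step 2: the dataset.** Every rational positive definite matrix equals $XX^\top$ for a computable $X\in\mathbb Q^{n\times4n}$. This follows from the $LDL^\top$ factorization and the four-square theorem. Also, rescaling $\varphi_1,\dots,\varphi_{n-1}$ by nonzero rationals only changes coordinates in Proposition 4.

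*Ridge and Huber.* The Schur complement of the leading block of $Q$ is $1-\kappa>1-\rho$. By lengthening $\varphi_1,\dots,\varphi_{n-1}$, we may therefore assume $Q\succ(1-\rho)I$. Choose a rational $u\in(0,U)$, and set

$$
H=\frac{\nu Q}{1-\rho},\qquad XX^\top=H-\nu I,\qquad \alpha^{+*}=u(1,\dots,1,0)^\top,\qquad\alpha^{-*}=0,\qquad y=H\alpha^{+*}.
$$

The gradient of (3) at $\alpha^*$ is $0$ in $\alpha^+$ and $\nu\alpha^{+*}$ in $\alpha^-$. So $\alpha^*$ is optimal. For $i<n$, the variable $\alpha_i^+$ is free and $\alpha_i^-$ is frozen. Both variables of sample $n$ are marginal. Since $\|x_n\|^2/H_{nn}=\rho$, the map $\Phi$ of Lemma 1 is the sweep of Section 3.3 followed by (8), in either update order.

*SVMs.* Let $Q'$ be the leading block of $Q$ of order $n-1$. There is $b>0$ with $Q'b>0$. Otherwise, Ville's theorem of the alternative gives $0\ne b'\ge0$ with $Q'b'\le0$, contradicting $Q'\succ0$.

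Put $v=Q(b,0)^\top$. Since $\kappa>0$, the entry $v_n$ is a nonzero linear function of $b$. Perturb $b$ to make it rational with $v_n\ne0$. If $v_n<0$, negate all of $\varphi_1,\dots,\varphi_{n-1}$. Now $v>0$. With $Z=\operatorname{diag}(v)$ and a large integer $R$, set

$$
H=RZ^{-1}QZ^{-1},\qquad XX^\top=H-\nu I\succ0,\qquad\alpha^*=Z(b,0)^\top/R<U.
$$

Then $H\alpha^*=\mathbf 1$. The first $n-1$ variables are free and the last is marginal. In the coordinates $Z^{-1}(\alpha-\alpha^*)$, the map $\Phi$ is the sweep of Section 3.3 followed by $w_t=\mathrm{ReLU}(r_t)$.

**Step 3: orbits with $\delta_0\in\mathcal E$ satisfy (5).**

*SVMs.* Equation (7) gives $\zeta=(1-z)w$, and hence $r=Fw$ for $t>k$. Thus $\xi_t=\hat\xi_t=\rho^{-t}w_t$ satisfies (5) for $t>k$, with $(\varepsilon_1,\varepsilon_2)=(\varepsilon,0)$.

*Ridge and Huber.* Here $(1-\kappa)B+\kappa(1-z)A=1$. By (7), $N=w-r=(1-\kappa)w+\kappa A\zeta$. Applying $1-z$ gives $(1-z)N=\zeta$ for $t\ge2$. Substituting into $(1-\kappa)r=\kappa(N-A\zeta)$ gives

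$$
r=FN\qquad(t>k+1). \tag{12}
$$

This derivation holds for every input $w$. Next, the update (8) implies

$$
v_t^-=\mathrm{ReLU}\Big(-r_t+\frac{\rho}{1-\rho}N_t\Big),\qquad0\le N_t\le\rho v_{t-1}^-,\qquad N_t=\rho v^-_{t-1}\ \text{ if }v_t^-=0. \tag{13}
$$

We check the two cases.

- If $v_t^-=0$, then $r_t\ge\rho v_t^+\ge0$. So $v_t^+=r_t+\rho v_{t-1}^-$, which gives $N_t=\rho v_{t-1}^-$ and $(1-\rho)r_t\ge\rho N_t$.
- If $v_t^->0$, then $N_t=(1-\rho)v_t^+\ge0$, which gives the first identity. Moreover, either $v_t^+=0$ or $N_t=\rho v_{t-1}^--v_t^-$, which gives the upper bound.

Write $N_t=\rho^t\xi_{t-1}$ and $v_t^-=\rho^t\hat\xi_t$. Then (12) and (13) give (5) for $t>k+1$, with $(\varepsilon_1,\varepsilon_2)=(\rho/(1-\rho),-\varepsilon)$.

**Step 4: if $W$ dies.** By Proposition 3(a) and Step 3, the sequences $w$, $\zeta$ and the marginal variables vanish after a common number of steps. By Proposition 4(b), so does $\delta_t$. Hence some iterate $\Phi^T$ vanishes on all states whose free part lies in $\mathcal E$.

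Let $\Delta$ be any state, and let $[\delta]$ be the class of its free part modulo $\mathcal E$. Since $\Phi^T$ is Lipschitz, Proposition 4(a) gives constants $C_1,C_2$ with

$$
\|\Phi^{q+T}\Delta\|\le C_1\|P_\perp^q[\delta]\|\le C_2\|\Phi^q\Delta\|.
$$

By Lemma 1, $\eta=\varrho^2\le25\rho^4$.

Near the optimum, the unsplit method has $N\equiv0$. By (12), its orbits that start in $\mathcal E$ vanish in bounded time, whatever $W$ is. The same argument gives $\eta_0=\varrho^2$.

**Step 5: if $W$ persists.** Proposition 3(b) supplies $(\xi_t)_{t\in\mathbb Z}$ satisfying (5) for $t\ge4p$, with $\hat\xi=\xi$, $\xi_{t-1}\xi_t=0$ and $\limsup_t\xi_t>0$.

For the SVMs, put $w_t=\rho^t\xi_t$, $\zeta=(1-z)w$ and $r=Fw$. These satisfy (7), and $w_t=\mathrm{ReLU}(r_t)$ for $t\ge4p$.

For Ridge and Huber, put

$$
v_t^-=\rho^t\xi_t,\quad N_t=\rho v_{t-1}^-,\quad r=FN,\quad w=r+N,\quad\zeta=(1-z)N,\quad v^+=w+v^-.
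$$

These satisfy (7), and (5) gives the first identity of (13) for $t\ge4p$. We check (8) at these times.

- If $v_{t-1}^-=0$, then $v_t^-=\mathrm{ReLU}(-r_t)$ and $v_t^+=\mathrm{ReLU}(r_t)$, so (8) holds.
- If $v_{t-1}^->0$, then $v_t^-=0$, so $(1-\rho)r_t\ge\rho N_t$. Thus $v_t^+=r_t+\rho v_{t-1}^-\ge0$ and $r_t\ge\rho v_t^+$, so (8) holds.

In both settings, Proposition 4(b), started at time $4p$, realizes these sequences as an orbit of $\Phi$. One coordinate of this orbit is $\rho^t\xi_t$. Lemma 1 gives $\eta\ge\rho^2$.

Since $25\rho^4<\rho^2$, deciding between the two alternatives would decide whether $W$ dies. This contradicts Proposition 2. ∎

### Proof of Corollary 1

For Ridge and Huber, $\eta=\eta_0$ holds exactly in the first alternative of Theorem 1. Each listed approximation would also separate the alternatives. For item 1, take $\rho=1/10$, so that the thresholds are $1/400$ and $1/100$. For item 2, take $25\gamma\rho^2<1$. For item 3, take $\rho$ small enough that $\log(25\rho^4)/\log(\rho^2)>\gamma$, which is possible because this ratio tends to $2$. ∎
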